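# Asymptotically Shortest D-SOS and DC-SOS Decompositions of Minimal Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Le Thi and Pham proved that every polynomial of degree at most $2d$ in $n$ variables is a difference of convex sums of squares (DC-SOS) of degree at most $2d$, and asked for decompositions with as few squares as possible. We determine the worst-case number of squares asymptotically as $n\to\infty$, uniformly in $d$. It is asymptotic to
$$\Big(1-\sqrt{1-2/\tbinom{2d}{d}}\Big)\tbinom{n+d}{n}\quad\text{for fixed }d,\qquad \tbinom{n+2d}{n}\Big/\tbinom{n+d}{n}\quad\text{when }d\to\infty\text{ at any rate}.$$
The upper bound holds for every polynomial, with SOS-convex components. The lower bound holds for almost every polynomial, even without convexity. For all $n$ and $d$, we also give a randomized algorithm that attains the worst-case optimum within a factor of four by solving a linear system in exact arithmetic. As a consequence, Ottaviani's conjecture on sums of squares of complex forms holds asymptotically, for the maximal rank as well as the generic rank.

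## 1. Introduction

This paper concerns the number of squares in difference-of-sums-of-squares (D-SOS) and difference-of-convex-sums-of-squares (DC-SOS) decompositions. Let $\mathbb R_k[x]$ be the space of real polynomials of degree at most $k$ in $x\in\mathbb R^n$, and let $N_k=\binom{n+k}{n}$ be its dimension. For $p\in\mathbb R_{2d}[x]$ we consider identities
$$p=\sum_{i=1}^{r}u_i^2-\sum_{j=1}^{s}v_j^2,\qquad u_i,v_j\in\mathbb R_d[x].\tag{1.1}$$
The two sums are the *components*, and $r+s$ is the *length*. When both components are convex, (1.1) turns the minimization of $p$ over a convex set into a difference-of-convex (DC) program. The length then affects the size of the convex subproblems in DC algorithms.

Ahmadi and Hall [1] showed that every polynomial is a difference of SOS-convex polynomials. The main theorem of Niu, Le Thi and Pham [13] states that (1.1) always exists with convex components, so the minimal degree $2\lceil \deg p/2\rceil$ is attained. Their minimal-degree algorithms use at most $N_d$ squares without convexity and at most $4^dN_{2d}$ squares with it. Minimizing the number of squares is the first open problem in [13, Section 6]. Zhang and Niu [15] obtained DC decompositions from powers of linear forms. Choi, Lam and Reznick [6] proved that a sum of squares of degree $2d$ needs at most $\sqrt{2N_{2d}}$ squares.

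The closest results concern complex forms of degree $2d$ in $n+1$ variables. Fröberg, Ottaviani and Shapiro [7] proved that a general form is a sum of $2^n$ squares. Brosch and Shapiro [5] recently extended this bound to every form. It is sharp when $d$ is large compared with $n$. Ottaviani conjectured that the generic number of squares always equals the parameter count
$$\mu(n,d)=\min\Big\{m\ge1:\ mN_d-\tbinom m2\ge N_{2d}\Big\}.$$
Lundqvist, Oneto, Reznick and Shapiro [12] treat binary and ternary forms and relate the problem to Fröberg's conjecture in degree $2d$. Boij, Dannetun and Lundqvist [3] proved the latter up to degree $2d-1$ in sufficiently many variables. Even when the generic rank is known, the general passage to arbitrary forms, due to Blekherman and Teitler [2], loses a factor of two.

The contributions of this paper are as follows.

(i) We prove that the worst-case length of (1.1), with or without convexity, is $(1+o(1))\mu(n,d)$ as $n\to\infty$, uniformly in $d$ (Theorem 2.2). Section 4 treats fixed degree and Section 5 treats growing degree.

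(ii) We give an exact DC-SOS algorithm with $\lceil 2N_{2d}/N_d\rceil$ squares in each component, for all $n$ and $d$ (Section 3). It solves no semidefinite program.

(iii) We deduce the same asymptotics for the generic and the maximal number of squares over $\mathbb C$ (Corollary 5.6).

For example, quartics need about $0.092\,n^2$ squares. For $d=n$ the answer has order $(27/16)^n$, which is exponentially smaller than the earlier bounds.

## 2. Length of polynomial decompositions based on SOS

### 2.1. The worst-case length

A polynomial $g$ is *SOS-convex* if $y^{\mathsf T}\nabla^2g(x)y$ is a sum of squares in $(x,y)$. Such a polynomial is convex.

**Definition 2.1 (Worst-case length).** Let $L(n,d)$ be the least $m$ such that every $p\in\mathbb R_{2d}[x]$ has a decomposition (1.1) of length at most $m$ with SOS-convex components.

The degree bound in (1.1) is essential. Without it four squares suffice, because $2(g-h)=[(g+1)^2+h^2]-[(h+1)^2+g^2]$ and squares of nonnegative convex functions are convex. Put
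$$\rho=\rho(n,d)=\frac{N_{2d}}{N_d}=\prod_{j=1}^n\frac{2d+j}{d+j},\qquad \theta_d=1-\sqrt{1-2/\tbinom{2d}{d}} .$$
The number $\rho$ increases with $d$. Hence $\rho\ge (n+2)/2$, and
$$\rho\ge (n+3)(n+4)/12\qquad(d\ge2).\tag{2.1}$$

**Theorem 2.2.** *Let $n,d\ge1$.*

*(i) Outside a proper algebraic subset of $\mathbb R_{2d}[x]$, no polynomial has a decomposition (1.1) of length less than $\mu(n,d)$, even without convexity. Thus $L(n,d)\ge\mu(n,d)\ge\rho$.*

*(ii) $L(n,d)\le 2\lceil2\rho\rceil$. For rational $p$, a rational decomposition of this length can be found in expected time polynomial in $N_{2d}$ and the bit size of $p$.*

*(iii) We have*
$$\lim_{n\to\infty}\ \sup_{d\ge1}\ \frac{L(n,d)}{\mu(n,d)}=1.$$
*Explicitly, $L(n,d)\sim\theta_dN_d$ for fixed $d$, and $L(n,d)\sim\rho(n,d)$ as $\min\{n,d\}\to\infty$.*

Part (i) is the classical parameter count [6, 12]. The new statements are (ii) and (iii), proved in Sections 3–5.

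*Proof of (i).* We have $\mu\le N_d$, since $\binom{N_d+1}{2}\ge N_{2d}$. For $m<\mu$, the signed sums of $m$ squares lie in a linear image of the symmetric $N_d\times N_d$ matrices of rank at most $m$. These matrices form a variety of dimension $mN_d-\binom m2<N_{2d}$. ∎

### 2.2. The cost of convexity

Let $\omega=1+\|x\|^2$. The polynomial $\omega^d$ is a sum of at most $n+1$ squares of integer polynomials: use $\omega^{d/2}$ for even $d$, and $\omega^{(d-1)/2}$ and the $x_i\omega^{(d-1)/2}$ for odd $d$. Write $\|s\|_1$ for the sum of the absolute values of the coefficients of $s$. The next lemma is a quantitative form of the interior-point argument of [1].

**Lemma 2.3.** *If $s\in\mathbb R_{2d}[x]$ and $\|s\|_1\le1/(2d)$, then $\omega^d+s$ is SOS-convex.*

*Proof.* Let $z$ be the vector of monomials $x^\alpha y_i$ with $|\alpha|\le d-1$. The polynomial
$$y^{\mathsf T}\nabla^2(\omega^d)y=2d\,\omega^{d-1}\|y\|^2+4d(d-1)\,\omega^{d-2}(x^{\mathsf T}y)^2$$
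is $2d\,z^{\mathsf T}z$ plus a sum of squares. Also $\|y^{\mathsf T}\nabla^2s\,y\|_1\le2d(2d-1)\|s\|_1\le2d$. Hence $y^{\mathsf T}\nabla^2s\,y=z^{\mathsf T}Az$ for a symmetric $A$ of operator norm at most $2d$, and $2dI+A\succeq0$. ∎

### 2.3. Filling families

Let $S_k$ be the space of complex forms of degree $k$ in $x_0,\dots,x_n$. Homogenization identifies $\mathbb R_k[x]$ with the real forms in $S_k$.

**Definition 2.4 (Filling family).** A family of forms *fills degree $D$* if the ideal it generates contains $S_D$.

Filling means that a certain matrix has full row rank. It is therefore a Zariski open condition, and for real forms it has the same meaning over $\mathbb R$ and $\mathbb C$. The following criterion is the regular-zero argument used in [5], combined with Lemma 2.3.

**Lemma 2.5.** *Suppose that real forms $f_1,\dots,f_m\in S_d$ fill degree $2d$ and satisfy $\sum_i\varepsilon_if_i^2=0$ with $\varepsilon_i=\pm1$. Then $L(n,d)\le m+2(n+1)$, and every form in $S_{2d}$ is a sum of $m$ complex squares.*

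*Proof.* The map $(u_i)\mapsto\sum_i\varepsilon_iu_i^2$ vanishes at $(f_i)$ and has surjective differential there. Over $\mathbb R$ or $\mathbb C$, its image is thus a cone containing a neighborhood of $0$, so the map is onto. In the real case, add $\lambda\omega^d$ to both components. By Lemma 2.3 they are SOS-convex for large $\lambda$. ∎

**Multiplication operators.** Identify $S_k$ with the symmetric tensors in $(\mathbb C^{n+1})^{\otimes k}$, so that the monomials are orthogonal and $\|x^\alpha\|^2=\alpha!/k!$. Multiplication $S_a\otimes S_b\to S_{a+b}$ is then the orthogonal projection $P$ onto the symmetric tensors. For $f\in S_a$, let $M_f:S_b\to S_{a+b}$ be multiplication by $f$. If $\beta,\gamma$ range over an orthonormal basis of $S_a$, then
$$\sum_\beta M_\beta M_\beta^*=I,\qquad \sum_\beta M_\beta^*M_\beta=\frac{N_{a+b}}{N_b}I,\qquad \operatorname{tr}(M_\beta^*M_\gamma)=\frac{N_{a+b}}{N_a}\,\delta_{\beta\gamma}.\tag{2.2}$$
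The first identity says that $PP^*=I$ on $S_{a+b}$. The other two follow from Schur's lemma by taking traces, since $U(n+1)$ acts irreducibly on each $S_k$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

## 3. Linear-system DC-SOS decomposition

### 3.1. Filling by general forms

For a subspace $J\subset S_d$, let $J^2$ be the span of the products of two elements of $J$. Vill [14] studies its codimension. We need a bound that is linear in the codimension of $J$.

**Lemma 3.1.** $\operatorname{codim}J^2\le2\rho\operatorname{codim}J$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $J^\perp$, and put $T=\Pi\otimes I+I\otimes\Pi\succeq0$. Let $U$ be the orthogonal complement of $J^2$ in $S_{2d}\subset S_d\otimes S_d$. Then $U\perp J\otimes J$, and $T\succeq I$ on $(J\otimes J)^\perp$. By (2.2),
$$\dim U\le\operatorname{tr}(PT)=2\rho\operatorname{tr}\Pi. \qquad ∎$$

**Proposition 3.2.** *If $r\ge2\rho$, then $r$ general forms of degree $d$ fill degree $2d$.*

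*Proof.* For $0\ne u\in S_{2d}^*$, let $J_u$ be the kernel of the bilinear form $(f,g)\mapsto u(fg)$ on $S_d$. For $k\ge1$, let $\Gamma_k$ be the locally closed cone of those $u$ with $\operatorname{codim}J_u=k$.

We use the standard tangent computation for catalecticant loci [11]. Let $u(t)$ be an analytic curve in $\Gamma_k$ through a smooth point $u$, and let $f,g\in J_u$. Since the rank is constant, $f$ extends to an analytic curve $f(t)\in J_{u(t)}$. Differentiating $u(t)(f(t)g)=0$ gives $\dot u(fg)=0$. Tangent vectors therefore annihilate $J_u^2$, and Lemma 3.1 gives $\dim\Gamma_k\le2\rho k$.

A tuple that does not fill degree $2d$ lies in $(J_u)^{\oplus r}$ for some $u\neq0$. As $J_u$ depends only on the line through $u$, the tuples arising from $\Gamma_k$ form a set of dimension at most
$$2\rho k-1+r(N_d-k)<rN_d. \qquad ∎$$

### 3.2. The algorithm

Let $r=\lceil2\rho\rceil\ge n+2$. Write $\omega^d=\sum_{i=1}^rw_i^2$ as in Section 2.2, padding with zeros, and put $\delta=\big(2d\sum_i(2\|w_i\|_1+1)\big)^{-1}$.

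> **Algorithm 3.1. Linear-System DC-SOS Decomposition**
>
> **Input:** $p\in\mathbb R_{2d}[x]$. **Output:** a DC-SOS decomposition of length $2r$.
>
> **Step 1:** Draw $\phi_1,\dots,\phi_r\in\mathbb R_d[x]$ with independent coefficients uniform in $\{1,\dots,2N_{2d}\}$. Set $f_i=w_i+\delta\phi_i/(4N_dN_{2d})$.
>
> **Step 2:** Solve $p=\sum_if_ih_i$ for $h_i\in\mathbb R_d[x]$. If there is no solution, return to Step 1.
>
> **Step 3:** Put $\epsilon=\delta/(2+2\max_i\|h_i\|_1)$ and return
> $$p=\sum_{i=1}^r\Big(\frac{f_i+\epsilon^2h_i}{2\epsilon}\Big)^2-\sum_{i=1}^r\Big(\frac{f_i-\epsilon^2h_i}{2\epsilon}\Big)^2 .$$

*Proof of Theorem 2.2(ii).* By Proposition 3.2, some minor of order $N_{2d}$ of the system in Step 2 is a nonzero polynomial in the coefficients of the $\phi_i$. Its degree is at most $N_{2d}$. By the Schwartz–Zippel lemma, each round succeeds with probability at least $1/2$. The system has polynomial size and rational entries of polynomial bit size, which gives the running time.

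The identity in Step 3 follows by expansion. We have $\|f_i\pm\epsilon^2h_i-w_i\|_1\le\delta\le1$, and $\|\cdot\|_1$ is submultiplicative. Hence
$$\Big\|\sum_i(f_i\pm\epsilon^2h_i)^2-\omega^d\Big\|_1\le\delta\sum_i(2\|w_i\|_1+1)=\frac1{2d}.$$
Both components are SOS-convex by Lemma 2.3. ∎

## 4. Multilinear DC-SOS decomposition for fixed degree

We use the theorem of He, Li, Sun and Zhang that Shearer's bound is tight for the quantum Lovász local lemma. For vector spaces $V_i$, write $V_A=\bigotimes_{i\in A}V_i$.

**Theorem 4.1 (see [10, Theorem 1.3]).** *Let $\mathcal A$ be a family of nonempty subsets of a finite set $B$, and let $\theta\in(0,1)$ be rational. Suppose that $\sum_{\mathcal I}(-\theta)^{|\mathcal I|}\le0$, where $\mathcal I$ runs over the subfamilies of $\mathcal A$ with pairwise disjoint members, including the empty subfamily. Then there are nonzero finite-dimensional complex spaces $V_i$ and subspaces $F_A\subset V_A$ with*
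$$\dim F_A=\theta\dim V_A,\qquad \sum_{A\in\mathcal A}F_A\otimes V_{B\setminus A}=V_B.\tag{4.1}$$

We shall repeat these subspaces on many copies of the variables. The sum of the squares of the resulting forms then has a second, much shorter, signed representation. This supplies the relation required in Lemma 2.5.

**Proposition 4.2.** *For fixed $d\ge2$, $\ \limsup_{n\to\infty}L(n,d)/N_d\le\theta_d$.*

*Proof.* Fix a rational $\theta\in(\theta_d,1)$ and an integer $k\ge2d$.

▷ *The subspaces.* For the family of all $d$-subsets of a $2d$-set, the sum in Theorem 4.1 equals $1-\binom{2d}d(\theta-\theta^2/2)<0$. So (4.1) has a solution. Tensoring each $V_i$ with a further space $V_i'$, and $F_A$ with $V_A'$, we may assume that all $V_i$ equal $\mathbb C^R$.

Condition (4.1) is Zariski open in a product of Grassmannians. Such a product is irreducible and has dense real points. We may therefore choose real subspaces $F_A$ of dimension $\theta R^d$, one for each $d$-subset $A$ of $\{1,\dots,k\}$, so that (4.1) holds for every $2d$-subset $B$.

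▷ *The filling family.* Put $t=\lfloor(n+1)/(kR)\rfloor$. Arrange $kRt$ of the variables into vectors $x_{i,s}=(x_{i,s,1},\dots,x_{i,s,R})$ with $i\le k$ and $s\le t$. For each $A$, each $f$ in a real basis of $F_A$ and each $\mathbf s\in\{1,\dots,t\}^A$, let $f_{\mathbf s}$ be the multilinear form $f$ evaluated at $(x_{i,s_i})_{i\in A}$. The number of these forms is $\theta\binom kd(Rt)^d\le\theta N_d$.

Call a monomial *transversal* if it is a product of arranged variables with distinct first indices. By (4.1), the ideal of the $f_{\mathbf s}$ contains all transversal monomials of degree $2d$. Every other monomial of degree $2d$ has a nontransversal divisor of degree $d$, because $d\ge2$. So the $f_{\mathbf s}$ and the nontransversal monomials of degree $d$ fill degree $2d$. The number of these monomials is
$$N_d-\tbinom kd(Rt)^d=(1-\pi_k+o(1))N_d,\qquad \pi_k=\frac{k(k-1)\cdots(k-d+1)}{k^d}.$$

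▷ *The relation.* If $f$ has coefficients $f_\alpha$, $\alpha\in\{1,\dots,R\}^A$, then
$$\sum_{\mathbf s}f_{\mathbf s}^2=\sum_{\alpha,\beta}f_\alpha f_\beta\prod_{i\in A}\Big(\sum_{s=1}^tx_{i,s,\alpha_i}x_{i,s,\beta_i}\Big).$$
Thus $H=\sum_{A,f,\mathbf s}f_{\mathbf s}^2$ is a linear combination of products of $d$ quadrics, and the number of products is independent of $n$. For even $d$, each is a product of two real forms of degree $d$. For odd $d$, expanding one quadric gives a sum of $t$ such products. Since $4gh=(g+h)^2-(g-h)^2$, the form $H$ is a signed sum of $O(n)$ real squares.

Subtract this representation from the one defining $H$, and add $g^2-g^2$ for each nontransversal monomial $g$ of degree $d$. Lemma 2.5 applies and gives
$$L(n,d)\le\big(\theta+2(1-\pi_k)+o(1)\big)N_d+O(n).$$
Let $n\to\infty$, then $k\to\infty$, then $\theta\downarrow\theta_d$. ∎

## 5. Block DC-SOS decomposition for growing degree

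When $d$ grows, there may be too few variables to copy. We instead build the relation into small groups of forms.

A *block* of degree $d$ is a quadruple $(uv,uv',u'v,u'v')$ with $v,v'\in S_a$ and $u,u'\in S_{d-a}$ for some $a$. It is *balanced* if $a=\lfloor d/2\rfloor$. A block has the same span as the four forms squared in the identity
$$(uv+u'v')^2+(uv'-u'v)^2-(uv-u'v')^2-(uv'+u'v)^2=0.$$
Filling is a Zariski open condition on the factors, so complex blocks that fill can be replaced by real ones. By Lemma 2.5,
$$\text{if $t$ blocks of degree $d$ fill degree $2d$, then }L(n,d)\le4t+2(n+1).\tag{5.1}$$

### 5.1. Almost filling by random blocks

In this subsection $a,b\ge1$, $D=a+b$ and $\sigma=N_D/N_b$. The index $\beta$ runs over an orthonormal basis of $S_a$. Define
$$\Psi:\operatorname{End}S_D\to\operatorname{End}S_b,\qquad\Psi(A)=\sum_\beta M_\beta^*AM_\beta .$$
This is the partial trace over $a$ tensor factors, and $\Psi(I)=\sigma I$. Its singular values come from the classical ladder-operator computation for spherical harmonics.

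**Lemma 5.1.** *For $0\le k\le D$ there is an orthogonal projection $E$ of rank $N_k^2$ on $\operatorname{End}S_D$ such that, for all $A$,*
$$\|\Psi(A)\|_2^2\le\sigma\|E(A)\|_2^2+\sigma e^{-ak^2/D^2}\|A\|_2^2 .$$

*Proof.* The adjoint of $x_i:S_{m-1}\to S_m$ is $\partial_i/m$. Hence $\Psi=\Psi_{b+1}\cdots\Psi_D$, where $\Psi_m:\operatorname{End}S_m\to\operatorname{End}S_{m-1}$ and its adjoint are
$$\Psi_m(A)=\frac1m\sum_i\partial_iAx_i,\qquad\Psi_m^*(A)=\frac1m\sum_ix_iA\partial_i .$$
Set $\Psi_0=0$. The relation $\partial_ix_j=\delta_{ij}+x_j\partial_i$ and Euler's identity give
$$(m+1)^2\Psi_{m+1}\Psi_{m+1}^*=(n+1+2m)I+m^2\Psi_m^*\Psi_m .$$
In particular $\Psi_{m+1}^*$ is injective.

Put $\mathcal K_m^m=\ker\Psi_m$ and $\mathcal K_j^m=\Psi_m^*\mathcal K_j^{m-1}$ for $j<m$. Induction on $m$ shows that $\operatorname{End}S_m$ is the orthogonal sum of $\mathcal K_0^m,\dots,\mathcal K_m^m$, and that $m^2\Psi_m^*\Psi_m$ acts on $\mathcal K_j^m$ as the scalar $m(m+n)-j(j+n)$. Therefore $\Psi^*\Psi$ vanishes on $\mathcal K_j^D$ for $j>b$. For $j\le b$ it acts on $\mathcal K_j^D$ as
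$$\prod_{m=b+1}^D\frac{m(m+n)-j(j+n)}{m^2}=\sigma\prod_{m=b+1}^D\Big(1-\frac{j(j+n)}{m(m+n)}\Big)\le\sigma\Big(1-\frac{j^2}{D^2}\Big)^a .$$
Let $E$ project onto $\bigoplus_{j\le k}\mathcal K_j^D$, which is isomorphic to $\operatorname{End}S_k$. ∎

The next proof uses the resolvent method of random matrix theory, which combines Gaussian integration by parts with a variance bound; see, for example, [9]. The variance bound relies on two standard inequalities [4, Chapter 3].

- *Gaussian Poincaré inequality.* If $\varphi$ is a smooth function of independent standard complex Gaussians $z_\lambda$, then $\operatorname{Var}\varphi\le\mathbb E\sum_\lambda(|\partial_{z_\lambda}\varphi|^2+|\partial_{\bar z_\lambda}\varphi|^2)$.
- *Efron–Stein inequality.* Let $Z$ be a bounded matrix-valued function of independent variables $g_1,\dots,g_t$, and let $Z_j$ be a function of the variables other than $g_j$. Then $\mathbb E\|Z-\mathbb EZ\|_2^2\le\sum_j\mathbb E\|Z-Z_j\|_2^2$.

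**Lemma 5.2.** *Let $Y\subset S_b$ be a subspace of dimension $y$, and let $0\le k\le D$. Suppose that $t\ge1$ is an integer and that $K=2ty$ satisfies $(1+\epsilon)N_D\le K\le2N_D$ with $\epsilon>0$. Put*
$$\eta=\sqrt\sigma,\qquad\kappa=e^{-ak^2/D^2}+\frac{N_k^2}{2\eta N_a}+\frac4\eta .$$
*Then there are $g_1,\dots,g_t\in U(n+1)$ and $v_1,\dots,v_{2t}\in S_a$ such that $\sum_{j}(v_{2j-1}\cdot g_jY+v_{2j}\cdot g_jY)$ has codimension at most $\epsilon^{-1}(\eta^{-1}+\sqrt{8\kappa})N_D$ in $S_D$.*

*Proof.* Choose the $g_j$ from Haar measure and $v_i=\sum_\beta z_{i\beta}\beta$ with standard complex Gaussian coefficients, all independently. Put $Y_{2j-1}=Y_{2j}=g_jY$. On the external orthogonal sum $\mathcal Y=\bigoplus_iY_i$, of dimension $K$, let $\iota_i:\mathcal Y\to S_b$ be the $i$-th coordinate map. Then $\Pi_i=\iota_i\iota_i^*$ is the orthogonal projection onto $Y_i$. Define
$$X=\sum_iM_{v_i}\iota_i,\qquad G=(XX^*+\eta I)^{-1},\qquad Q=\eta G,$$
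$$\widetilde Q=I-X^*GX=\eta(X^*X+\eta I)^{-1},\qquad B=\sum_i\iota_i\widetilde Q\iota_i^* .$$
The subspace in the statement is the image of $X$, whose codimension is at most $\operatorname{tr}Q$. The law of $Q$ is invariant under $U(n+1)$, so $\mathbb EQ=qI$ with $0\le q\le1$. It suffices to show that $\epsilon q\le\eta^{-1}+\sqrt{8\kappa}$.

▷ *Integration by parts.* We have $\partial_{\bar z_{i\beta}}(X^*G)=\widetilde Q\iota_i^*M_\beta^*G$. The rule $\mathbb E[z\varphi]=\mathbb E[\partial_{\bar z}\varphi]$ gives
$$N_D\ge\mathbb E\operatorname{tr}(XX^*G)=\sum_{i,\beta}\mathbb E\operatorname{tr}(M_\beta\iota_i\widetilde Q\iota_i^*M_\beta^*G)=\eta^{-1}\,\mathbb E\operatorname{tr}(\Psi(Q)B).$$
Moreover $\operatorname{tr}B=\operatorname{tr}\widetilde Q\ge\dim\ker X\ge\epsilon N_D$. Writing $\Psi(Q)=q\sigma I+\Psi(Q-qI)$ and applying Cauchy–Schwarz, we obtain
$$\epsilon q\sigma N_D\le\eta N_D+\big(\mathbb E\|\Psi(Q-qI)\|_2^2\cdot\mathbb E\|B\|_2^2\big)^{1/2}.\tag{5.2}$$
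Now $0\preceq B\preceq\sum_i\Pi_i$ and $\mathbb E\Pi_i=(y/N_b)I$. By independence of the $g_j$,
$$\mathbb E\|B\|_2^2\le4ty+4t^2y^2/N_b=2K+K^2/N_b\le8\sigma N_D.\tag{5.3}$$

▷ *Fluctuations due to the $v_i$.* Let $\overline Q=\mathbb E[Q\mid g_1,\dots,g_t]$. For fixed $A$ with $\|A\|_2=1$, put $\varphi=\operatorname{tr}(AQ)$. Then $\partial_{z_{i\beta}}\varphi=-\operatorname{tr}(M_\beta\iota_iX^*GAQ)$. We have $\|Q\|\le1$ and $\|X^*G\|^2\le1/(4\eta)$ in operator norm. By (2.2) and Bessel's inequality,
$$\sum_{i,\beta}|\partial_{z_{i\beta}}\varphi|^2\le\frac{N_D}{N_a}\|X^*GAQ\|_2^2\le\frac{N_D}{4\eta N_a}.$$
Replacing $A$ by $A^*$ gives the same bound for the conjugate derivatives. Apply the Poincaré inequality conditionally on the $g_j$, and sum over $A^*$ in an orthonormal basis of the range of $E$. This gives
$$\mathbb E\|E(Q-\overline Q)\|_2^2\le\frac{N_k^2N_D}{2\eta N_a}.\tag{5.4}$$

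▷ *Fluctuations due to the $g_j$.* Write $XX^*=\sum_jH_j$ with $H_j=\sum_{i\in\{2j-1,2j\}}M_{v_i}\Pi_iM_{v_i}^*$. Put $Q_j=\eta(XX^*-H_j+\eta I)^{-1}$. For $C\succ0$ and $H\succeq0$ we have $0\preceq C^{-1}-(C+H)^{-1}\preceq C^{-1}HC^{-1}$. Hence
$$0\preceq Q_j-Q\preceq\eta^{-1}Q_jH_jQ_j .$$
Also $Q_j-Q\preceq I$ and $Q_j-Q$ has rank at most $2y$, so its trace is at most $2y$.

By (2.2), the average of $H_j$ over $v_{2j-1},v_{2j}$ is at most $2I$, and $Q_j$ does not involve these two forms. Thus $\overline Q_j=\mathbb E[Q_j\mid g_1,\dots,g_t]$ satisfies
$$0\preceq\overline Q_j-\overline Q\preceq(2/\eta)I,\qquad\operatorname{tr}(\overline Q_j-\overline Q)\le2y .$$
Since $\overline Q_j$ does not depend on $g_j$, the Efron–Stein inequality gives
$$\mathbb E\|\overline Q-qI\|_2^2\le4ty/\eta\le4N_D/\eta.\tag{5.5}$$

▷ *Conclusion.* By the law of total variance, $\mathbb E\|E(Q-qI)\|_2^2$ is at most the sum of the bounds in (5.4) and (5.5). Since $\|Q-qI\|_2^2\le N_D$, Lemma 5.1 yields $\mathbb E\|\Psi(Q-qI)\|_2^2\le\kappa\sigma N_D$. Substituting this and (5.3) in (5.2) gives $\epsilon q\le\eta/\sigma+\sqrt{8\kappa}$, and $\eta/\sigma=\eta^{-1}$. ∎

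### 5.2. Exact filling in moderate degree

We remove the remaining codimension with a special case of Green's hyperplane restriction theorem [8]: *if $k\ge1$, $j\ge0$ and $V\subset S_k$ has codimension $\binom{j+k}k$, then $V+\ell S_{k-1}$ has codimension at most $\binom{j+k-1}k$ for a general linear form $\ell$.*

**Lemma 5.3.** *Let $d\le D\le2d$ and $\rho_j=\binom{j+D}{j}/\binom{j+D-d}{j}$. Suppose that $V\subset S_D$ has codimension at most $\binom{m+D}D$. Then there are at most $m+1+4d\rho_m$ forms $f_i$, each a product of $d$ linear forms, such that $V+\sum_if_iS_{D-d}=S_D$.*

*Proof.* Let $W\subset S_k$ have codimension at least $\binom{j+k}k$. Enlarge $W$ until equality holds and apply Green's theorem. It follows that $\{h\in S_{k-1}:\ell h\in W\}$ has codimension at least $\binom{j+k-1}{k-1}$ for some $\ell$. Iterate this $d$ times. If $\operatorname{codim}V\ge\binom{j+D}D$, we find a product $f$ of $d$ linear forms such that adding $fS_{D-d}$ to $V$ lowers its codimension by at least $\binom{j+D-d}{D-d}$.

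For $j\ge1$ we have $\binom{j+D}D-\binom{j-1+D}D=\frac Dj\binom{j-1+D}D$. So at most $1+D\rho_{j-1}/j$ forms lower the codimension from at most $\binom{j+D}D$ to at most $\binom{j-1+D}D$. Furthermore,
$$\rho_j-\rho_{j-1}=\frac{d\,\rho_{j-1}}{j+D-d}\ge\frac{\rho_{j-1}}{2j}.$$
Summing over $j=1,\dots,m$, we reach codimension at most one with at most $m+2D\rho_m$ forms. One more form finishes. ∎

**Proposition 5.4.** *Consider any sequence of triples $(n,d,D)$ with $\nu=\min\{n,d\}\to\infty$, $d\le n^6$, $D\le2d$ and $D/d\to2$. Then degree $D$ can be filled by $(\frac14+o(1))N_D/N_{D-d}$ balanced blocks of degree $d$.*

*Proof.* Below, $c$ denotes positive absolute constants and $\nu$ is large. Note that $d\le\nu^6$. If $0\le i\le j\le2d$ and $j-i\ge d/3$, then
$$\frac{N_j}{N_i}\ge\Big(1+\frac{d}{3(n+2d)}\Big)^n\ge e^{c\nu}.\tag{5.6}$$

▷ *Almost filling.* Put $a=\lfloor d/2\rfloor$, $h=d-a$, $b=D-a$ and
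$$Y=x_0^hS_{D-d}+x_1^hS_{D-d}\subset S_b .$$
By (5.6), $y=2N_{D-d}-N_{D-d-h}=(2-o(1))N_{D-d}$. For unitary $g$ and $v,v'\in S_a$, the space $v\cdot gY+v'\cdot gY$ is the degree-$D$ part of the ideal of a balanced block. We apply Lemma 5.2 with
$$\epsilon=1/\nu,\qquad t=\lceil(1+\epsilon)N_D/(2y)\rceil,\qquad k=\lfloor d^{1/2}\nu^{3/8}\rfloor .$$
By (5.6), we have $K\le2N_D$, $t=(\frac14+o(1))N_D/N_{D-d}$ and $\eta\ge e^{c\nu}$. Also $ak^2/D^2\ge c\nu^{3/4}$. Since $2k\le a$,
$$\frac{N_k^2}{N_a}=\prod_{j=1}^n\frac{(j+k)^2}{j(j+a)}\le\exp\Big(\sum_{j\ge1}\frac{k^2}{j(j+a)}\Big)\le\exp\Big(\frac{k^2(1+\log a)}a\Big)=e^{O(\nu^{3/4}\log\nu)}.$$
Hence some $t$ balanced blocks generate a subspace $V\subset S_D$ of codimension at most $e^{-c\nu^{3/4}}N_D$.

▷ *Completion.* Put $s=\lceil n/\sqrt\nu\rceil\le n/2$ and $m=n-s$. Considering the cases $d\le n$ and $n<d\le n^6$ separately, we find
$$\log\frac{N_D}{\binom{m+D}D}\le s\log\Big(1+\frac{4d}n\Big)=O(\sqrt\nu\log\nu).$$
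So $\operatorname{codim}V\le\binom{m+D}D$ and Lemma 5.3 applies. In its notation, $\rho_n=N_D/N_{D-d}\ge\rho(n,d)$ and
$$\frac{\rho_n}{\rho_m}\ge\Big(1+\frac d{n+d}\Big)^s\ge\Big(1+\frac\nu{2n}\Big)^s\ge e^{\sqrt\nu/4}.$$
The number of extra forms is therefore at most $n+1+4\nu^6e^{-\sqrt\nu/4}\rho_n$. By (2.1) this is $o(\rho_n)$. Each extra form is a product of linear forms, so it belongs to a balanced block. ∎

### 5.3. Exact filling in large degree

For $d>n^6$ we have $\rho\sim2^n$, so the complex bound of [5] is already asymptotically sharp. Their construction can also be carried out over $\mathbb R$, which gives another route in this range. We derive the real statement directly from Proposition 5.4.

**Proposition 5.5.** *If $n\to\infty$ and $d>n^6$, then degree $2d$ can be filled by $(\frac14+o(1))\rho(n,d)$ blocks of degree $d$.*

*Proof.* Put $k=\lceil d/n^6\rceil$ and write $d=kd'+s$ with $0\le s<k$. Then $n^6/2-1\le d'\le n^6$. Let $D'=2d'-n^4$. We have
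$$N_{D'}/N_{D'-d'}\le\big(2+O(n^{-2})\big)^n,\qquad\rho(n,d)\ge(2-n/d)^n .$$
By Proposition 5.4, some $t\le(\frac14+o(1))\rho(n,d)$ balanced blocks of degree $d'$ fill degree $D'$. Hence $t$ general balanced blocks do so. Take $n^2+n$ groups, each consisting of $\lceil t/n^2\rceil$ general balanced blocks. Any $n^2$ of these groups together fill degree $D'$. The total number of blocks is still at most $(\frac14+o(1))\rho(n,d)$.

Choose linear forms $\ell_1,\dots,\ell_{n^2+n}$, any $n+1$ of which are independent. Substitute $x_j\mapsto x_j^k$ in all blocks, and then multiply the $i$-th group by $\ell_i^s$. This gives blocks of degree $d$. Let $\mathfrak a$ be their ideal.

Every monomial of degree $k(D'+n+1)$ is divisible by the $k$-th power of a monomial of degree $D'$. Therefore
$$\Big(\prod_{i\in A}\ell_i^s\Big)S_{k(D'+n+1)}\subset\mathfrak a\qquad\text{whenever }|A|=n^2 .$$
These products have degree $n^2s$. They have no common projective zero, since at most $n$ of the $\ell_i$ vanish at any point. By Macaulay's bound, forms of degree $e$ in $n+1$ variables with no common zero fill degree $(n+1)e$. Consequently $\mathfrak a$ contains all forms of degree
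$$k(D'+n+1)+(n+1)n^2s\le k\big(D'+(n+1)(n^2+1)\big)\le2kd'\le2d,$$
and hence all forms of degree $2d$. ∎

### 5.4. Uniformity in the degree

*Proof of Theorem 2.2(iii).* For $d=1$, diagonalization of quadratic forms gives $L=\mu=n+1$. For fixed $d\ge2$ we have $N_{2d}/N_d^2\to1/\binom{2d}d$, so $\mu/N_d\to\theta_d$. Part (i) and Proposition 4.2 give $L\sim\mu\sim\theta_dN_d$.

Suppose next that $\min\{n,d\}\to\infty$. Use Proposition 5.4 with $D=2d$ when $d\le n^6$, and Proposition 5.5 otherwise. By (5.1) and (2.1),
$$\rho\le\mu\le L\le(1+o(1))\rho .$$
Every sequence $(n_j,d_j)$ with $n_j\to\infty$ has a subsequence on which $d_j$ is constant or tends to infinity. On that subsequence $L/\mu\to1$. The convergence is therefore uniform in $d$. ∎

**Corollary 5.6.** *The generic and the maximal number of squares needed to represent a complex form of degree $2d$ in $n+1$ variables are both $(1+o(1))\mu(n,d)$ as $n\to\infty$, uniformly in $d$.*

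*Proof.* The count in Theorem 2.2(i) is valid over $\mathbb C$. For $d\ge2$, the upper bounds in part (iii) were all obtained from Lemma 2.5, which covers complex forms. For $d=1$, diagonalize. ∎

### 5.5. Comparisons of the bounds

Table 1 lists worst-case bounds for decompositions of minimal degree. The third row applies [6] to $p+\lambda\omega^d$ for large $\lambda$.

**Table 1.** Number of squares as $n\to\infty$. The last column omits polynomial factors.

| Method | Convex components | Bound | $d=2$ | $d=n$ |
|---|---|---|---|---|
| Minimal degree DC-SOS [13] | yes | $4^dN_{2d}$ | $\frac23n^4$ | $27^n$ |
| Spectral D-SOS [13] | no | $N_d$ | $0.5\,n^2$ | $4^n$ |
| Pythagoras bound [6] | yes | $\sqrt{2N_{2d}}+n+1$ | $0.289\,n^2$ | $(27/4)^{n/2}$ |
| Complex squares [5] | no | $2^n$ | $2^n$ | $2^n$ |
| Algorithm 3.1 | yes | $2\lceil2\rho\rceil$ | $\frac13n^2$ | $(27/16)^n$ |
| Theorem 2.2(iii), sharp | yes | $(1+o(1))\mu$ | $0.092\,n^2$ | $(27/16)^n$ |

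## 6. Conclusions and Perspectives

In many variables, the parameter count gives the asymptotic worst-case length of D-SOS and DC-SOS decompositions on $\mathbb R_{2d}[x]$, whatever the degree. The leading term is the same for generic and worst-case polynomials, over $\mathbb C$ and over $\mathbb R$, and with or without SOS-convexity.

Three questions remain.

1. The exact value of $L(n,d)$ is not determined here, nor is the exact form of Ottaviani's conjecture.
2. Theorem 2.2(iii) is an existence result. It would be useful to attain its constant in polynomial time, and to study how Algorithm 3.1 affects the curvature of the components and the speed of DC algorithms.
3. The lower bound concerns the whole space $\mathbb R_{2d}[x]$. Sparse polynomials and polynomials of degree $2d-1$ may need fewer squares.
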